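# Safe Zeroth-Order Optimization at a Rate Set by the KKT Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the number of function evaluations needed to find an $\eta$-KKT pair of a smooth nonconvex problem in $d$ variables, when all functions are unknown and every evaluation must be feasible. Guo, Jiang, Ferrari-Trecate and Kamgarpour proved the bound $O(d^2/\eta^2)$. Under their hypotheses, we reduce it to $\eta^{-2k/(k+4)-o(1)}$ in expectation, where $k$ is a covering dimension of the set of nearly KKT points. This dimension is at most $d$ minus the number of positive multipliers, and the method does not need to know it. On every run, all samples are feasible, the output is correct, and at most $O(d/\eta^2)$ samples are used. For integers $6\le k\le d$, the exponent is optimal in the worst case.

## 1 Introduction

When a controller, a power plant or a medical device is tuned by experiment, cost and constraints are known only through measurements. Each measurement is expensive, and one taken at an infeasible setting can do harm. We ask how few feasible measurements suffice to reach an approximate KKT pair.

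Safe methods have been built on Gaussian processes [2], log barriers [3], primal-dual updates [4] and linear programs [5]. For exact function values, the best sample bound we know is that of Guo et al. [1, Theorem 4]. Their method, SZO-QQ, needs $O(d^2/\eta^2)$ samples for all sufficiently small $\eta$. Its iterates are assumed to accumulate at a strict local minimizer that satisfies the linear independence constraint qualification (LICQ) and has multipliers below a known bound. They leave open whether the order $\eta^{-2}$ can be lowered.

With gradients available, feasible methods that minimize quadratic upper models [6] also attain the order $\eta^{-2}$ [7]. When $d$ is large compared with $\eta^{-2}$, order $d/\eta^2$ function values are necessary even without constraints [8]. The theorem of [1], however, fixes the problem and lets $\eta$ tend to zero.

In fixed dimension, faster rates are known when the feasible set is a given cube. Vavasis [9] obtained the exponent $2d/(d+2)$, and Bubeck and Mikulincer [10] obtained $2(d-1)/(d+1)$. The closest work to ours is by Ou, Paudice and Wang [11], who show that the optimal randomized exponent is $2d/(d+4)$ for $d\ge6$. Their algorithm takes the best of many random grid points, as in Aldous's local search [12], descends, explores a connected cluster of low grid points, and descends again. We use this outline. Their uniform grid cannot be used here: its points may be infeasible, and its size is governed by $d$ whatever the structure of the problem.

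*Contributions:* We replace the grid by a tree of certified feasible points that is refined only where the KKT conditions nearly hold.

(a) In Section 5 we prove the expected sample bound $\eta^{-2k/(k+4)-o(1)}$ for unknown nonconvex constraints, where $k\le d$ is the KKT dimension of Definition 2. A deterministic variant has exponent $2k/(k+2)$. To our knowledge, the dependence on $k$ in place of $d$ is new even for a known cube.

(b) Under the hypotheses of [1, Theorem 4], we show that $k\le d-p$, where $p$ is the number of positive multipliers. For $C^2$ problems, $k$ is bounded by the nullities of the reduced Hessians. Our main theorem itself needs neither LICQ, a strict minimizer, nor a known multiplier bound.

(c) By a reduction from the lower bound of [11], we show that the exponent is optimal for integers $6\le k\le d$.

Definition 2 is modeled on the Assouad dimension. It plays a role similar to the zooming and near-optimality dimensions of global optimization [13, 14]. Sampling a tree by random paths goes back to Knuth [15].

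*Notations:* The Euclidean norm is $\|\cdot\|$, the closed ball of radius $r$ about $x$ is $\mathcal B_r(x)$, and $e_1,\dots,e_d$ is the standard basis. For a cube $Q$, we write $2Q$ for the concentric cube with twice the side. Sums over $i$ run from $1$ to $m$.

## 2 Problem Formulation

Consider
$$\min f_0(x)\quad\text{subject to}\quad x\in\Omega:=\{x\in\mathbb R^d: f_i(x)\le0,\ i=1,\dots,m\}.\tag{1}$$
A *sample* at $x$ returns the exact values $f_0(x),\dots,f_m(x)$. We use the optimality criterion of [1].

**Definition 1.** A pair $(x,\lambda)\in\Omega\times\mathbb R^m_{\ge0}$ is *$\eta$-KKT* if $\|\nabla f_0(x)+\sum_i\lambda_i\nabla f_i(x)\|\le\eta$ and $|\lambda_if_i(x)|\le\eta$ for all $i\ge1$.

**Assumption 1.** The functions $f_0,\dots,f_m$ are $C^1$ on $\mathbb R^d$. On $\Omega$ they are $L$-Lipschitz and have $M$-Lipschitz gradients, with known $L,M\ge1$.

**Assumption 2.** A point $x_0$ with $f_i(x_0)<0$ for all $i\ge1$ is given.

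These two assumptions suffice for safety. The complexity bounds also use the Mangasarian–Fromovitz constraint qualification (MFCQ). It holds at $z\in\Omega$ if some vector $v$ has $\nabla f_i(z)^\top v<0$ for all constraints active at $z$. LICQ implies MFCQ.

**Assumption 3.** There are $\beta>f_0(x_0)$ and a compact set $\mathcal C\ni x_0$, relatively open in $\mathcal P_\beta:=\{x\in\Omega:f_0(x)\le\beta\}$, such that MFCQ holds throughout $\mathcal C$.

**Remark 1.** If $\mathcal P_\beta$ is bounded and MFCQ holds on it, one can take $\mathcal C=\mathcal P_\beta$. Proposition 3 verifies the assumption in the setting of [1].

We fix $\sigma\in(0,1]$ with the following properties.

- **(R1)** $f_0(x_0)\le\beta-\sigma$, and every point of $\mathcal P_\beta$ within distance $\sigma$ of $\mathcal C$ belongs to $\mathcal C$.
- **(R2)** For each $z\in\mathcal C$, all gradients $\nabla f_0,\dots,\nabla f_m$ have norm at most $2L$ on $\mathcal B_\sigma(z)$. Moreover, there is a unit vector $v$ for which each constraint is either *slack* ($f_i\le-\sigma$ on $\mathcal B_\sigma(z)$) or *decreasing* ($\nabla f_i^\top v\le-\sigma$ on $\mathcal B_\sigma(z)$).

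Such a $\sigma$ exists. For (R1), the closed set $\mathcal P_\beta\setminus\mathcal C$ has positive distance from $\mathcal C$. For (R2), MFCQ makes each $z\in\mathcal C$ a limit of strictly feasible points, so $\|\nabla f_i(z)\|\le L$. Continuity then gives (R2) locally, and compactness makes it uniform.

**Definition 2.** For $r>0$, let $\mathcal K_r$ be the set of $z\in\mathcal C$ for which some $\lambda\ge0$ satisfies
$$\Big\|\nabla f_0(z)+\sum_i\lambda_i\nabla f_i(z)\Big\|\le r,\qquad \lambda_i=0\ \text{ whenever } f_i(z)<-r.$$
The problem has *KKT dimension at most $k\ge0$*, with constant $\Gamma$, if for all $x$ and all $0<r\le R$ the set $\mathcal K_r\cap\mathcal B_R(x)$ can be covered by $\Gamma(R/r)^k$ balls of radius $r$.

This always holds with $k=d$ and $\Gamma=3^d$. The algorithm is given none of $\mathcal C,\beta,\sigma,k,\Gamma$.

## 3 Safe Tree Search Algorithm

### 3.1 Local models and descent steps

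Let $0<\eta<1$, and let $x$ be strictly feasible. Put
$$s=\min_{i\ge1}|f_i(x)|,\qquad \delta=\min\Big\{\eta^2,\frac{s}{2L+2M}\Big\},\qquad\nu=\frac{\delta}{\sqrt d}.$$
To *probe* $x$ is to take the $d+1$ samples at $x$ and $x+\nu e_j$ and to form, for $i=0,\dots,m$,
$$g_i=\sum_{j=1}^d\frac{f_i(x+\nu e_j)-f_i(x)}{\nu}e_j,\qquad q_i^x(y)=f_i(x)+g_i^\top(y-x)+M\|y-x\|^2+M\delta^2 .$$
The convex set $\mathcal S(x)=\{y:q_i^x(y)\le0\text{ for all }i\ge1\}$ is a variant of the local feasible sets of [1, 6].

**Lemma 1.** *Under Assumption 1, the samples of a probe are strictly feasible, $\|g_i-\nabla f_i(x)\|\le M\delta$ for $i\ge0$, and $q_i^x(x)<0$ for $i\ge1$. Every $y\in\mathcal S(x)$ is strictly feasible and satisfies $f_0(y)\le q_0^x(y)$.*

The proof is in Appendix A. Let $x^+$ minimize $q_0^x$ over $\mathcal S(x)$. Slater's condition holds, so this subproblem has a multiplier $\lambda\ge0$. Its Lagrangian is an isotropic quadratic minimized at $x^+$. Hence, for all $u$,
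$$q_0^x(u)+\sum_i\lambda_iq_i^x(u)=q_0^x(x^+)+M(1+\|\lambda\|_1)\|u-x^+\|^2.\tag{2}$$
Lemma 1 and the convexity of $q_0^x$ give
$$[x,x^+]\subset\Omega,\qquad f_0\le f_0(x)+M\eta^4\ \text{ on }[x,x^+].\tag{3}$$
Lemma 1 also shows that $(x,\lambda)$ is $\eta$-KKT whenever
$$\Big\|g_0+\sum_i\lambda_ig_i\Big\|+(1+\|\lambda\|_1)M\delta\le\eta\quad\text{and}\quad\sum_i\lambda_i|f_i(x)|\le\eta.\tag{4}$$
A *descent step* probes $x$, returns $(x,\lambda)$ if (4) holds, and otherwise moves to $x^+$. *Plain descent* repeats this step from $x_0$.

### 3.2 The tree of cubes

Set
$$\omega=\Big\lceil\sqrt{\log_2(1/\eta)}\Big\rceil,\qquad b=2^\omega .$$
The cubes of *level* $\ell$ are the closed cells of the grid $b^{-\ell}\mathbb Z^d$. A depth $n\ge2$ is *admissible* if $h:=b^{-n}\ge\eta$, which implies $n\le\omega$. For each admissible depth we define a tree of cubes. A cube $Q$ may carry an *anchor*, which is a strictly feasible point of $2Q$. All choices below follow fixed rules, so the tree is not random.

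**Roots.** The first root is a level-2 cube containing $x_0$, with anchor $x_0$. Suppose that a level-2 cube $Q'$ is not yet a root and meets a root with anchor $a$. If
$$\{y\in\mathcal S(a)\cap2Q': q_0^a(y)\le f_0(x_0)+3/b\}$$
is nonempty, then $Q'$ becomes a root with an anchor in this set. We continue until no root can be added. The union of the roots is denoted by $\mathcal R$.

**Inner cubes and leaves.** A cube of level $\ell$ is *inner* if $\ell<n$ and it has an anchor $a$ with
$$\|a^+-a\|\le\omega b^{-\ell}.$$
Its children are its $b^d$ subcubes of level $\ell+1$. A child $Q'$ receives an anchor in $\mathcal S(a)\cap2Q'$ if that set is nonempty. All cubes of the tree that are not inner are *leaves*. The leaves cover $\mathcal R$.

**Scores.** If a leaf $Q$ has an anchor $a$ with $f_0(a)\le f_0(x_0)+1/b$, its *score* is $V(Q)=q_0^a(a^+)$ and its *witness* is $a^+$. Thus $f_0(a^+)\le V(Q)$. All other leaves have score $+\infty$.

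The algorithm builds only part of this tree. To *open* an inner cube is to compute and probe the anchors of its children. A cube is *known* if it is a root or a child of an opened cube.

### 3.3 The proposed algorithm

**Algorithm 1: Search$(n)$**

1. Set $h=b^{-n}$ and $N=\lceil h^2/\eta^2\rceil$. Build the roots and probe their anchors.
2. Draw $N$ leaves independently, and let $\theta$ be their least score. If $\theta<f_0(x_0)$, let $x$ be the corresponding witness. Otherwise let $x=x_0$. Call a leaf *low* if its score is less than $\theta$.
3. Take $bN$ descent steps from $x$.
4. Apply the following rules until neither applies.
   - If a known leaf has score less than $f_0(x)$, move $x$ to its witness.
   - If a known, unopened inner cube contains $x$ or meets a known low leaf, open it.
5. Take descent steps from $x$ until one returns a pair.

**Drawing a leaf** (Line 2). Start at a uniformly chosen root. While the current cube is inner, open it and divide its children into two classes, inner cubes and leaves. Choose a nonempty class uniformly, and move to a uniformly chosen member of it.

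**Choosing the depth.** The complete method, Safe Zeroth-Order Tree Search (SZO-TS), runs plain descent together with Search$(n)$ for every admissible $n$. Plain descent takes every other sample, beginning with the first, and the searches share the remaining samples in turn. The method stops as soon as any descent step returns a pair.

**Deterministic variant.** Replace Line 2 by $\theta=+\infty$ and $x=x_0$.

## 4 Properties of the descent steps and the tree

In this section Assumptions 1–3 hold and the KKT dimension is at most $k$. A *constant* depends only on $d,L,M,\sigma,k,\Gamma$ and the diameter of $\mathcal C$. The same convention applies to $O(\cdot)$ in Appendices C–E. Put
$$\Lambda=1+\frac{32L^2(L+M)}{\sigma^2},\qquad c=\frac1{32M\Lambda},\qquad\Delta=f_0(x_0)-\min_{\mathcal C}f_0,$$
and assume $\eta\le1/(6M\Lambda)$.

### 4.1 On a single probe

**Proposition 1.** *At every strictly feasible $x\in\mathcal C$ we have $1+\|\lambda\|_1\le\Lambda$. If (4) fails, then $f_0(x^+)\le f_0(x)-c\eta^2$. Plain descent stays in $\mathcal C$ and stops within $1+\Delta/(c\eta^2)$ probes.*

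The proof, in Appendix B, follows the usual analysis of such steps [6, 7]. The tree requires three further estimates, proved in Appendix C.

**Lemma 2.** *There are constants $A\ge1$ and $t_0>0$ such that the following hold for strictly feasible $x\in\mathcal C$ and $\eta^2\le t\le t_0$.*

1. *For every $z\in\mathcal C\cap\mathcal B_t(x)$ there is $y\in\mathcal S(x)$ with $\|y-z\|\le At^2$ and $q_0^x(y)\le f_0(z)+At^2$.*
2. *If some strictly feasible $z\in\mathcal C\cap\mathcal B_t(x)$ has $\|z^+-z\|\le t$, then $\|x^+-x\|\le At$.*
3. *If $\|x^+-x\|\le t$, then $x\in\mathcal K_{At}$.*

### 4.2 On the tree

**Proposition 2.** *There is a constant $A_1\ge1$ such that the following hold for all $\eta$ below a positive constant and every admissible depth.*

1. *All anchors lie in $\mathcal C$, all witnesses lie in $\mathcal C\cap\mathcal R$, and there are at most $A_1b^{2d}$ roots. A feasible path on which $f_0\le f_0(x_0)+2/b$ stays in $\mathcal C\cap\mathcal R$ if it starts there.*
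2. *If a leaf $Q$ contains $z\in\mathcal C$ with $f_0(z)\le f_0(x_0)+M\eta^4$, then $V(Q)\le f_0(z)+A_1h^2$.*
3. *A leaf with finite score meets at most $3^dn$ inner cubes.*
4. *An inner cube has at most $A_1\omega^db^k$ inner children.*

The proof is in Appendix D. Point 2 is the reason why most of the feasible set needs no refinement. The model error on a large leaf may far exceed $h^2$, but the long step from its anchor gains more than that error.

## 5 Complexity analysis

**Theorem 1.** *Under Assumptions 1 and 2, every sample of SZO-TS is strictly feasible, and any returned pair is $\eta$-KKT. Suppose also that Assumption 3 holds and that the KKT dimension is at most $k$.*

1. *For $\eta\le1/(6M\Lambda)$, every run stops within $2(d+1)(1+32M\Lambda\Delta/\eta^2)$ samples.*
2. *There is $\bar\eta>0$, depending only on $d,L,M,\sigma,k,\Gamma$ and the diameter of $\mathcal C$, such that for $\eta<\bar\eta$ the expected number of samples is at most*
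$$\omega^{(d+1)\omega}\,\eta^{-2k/(k+4)}=\eta^{-2k/(k+4)-o(1)}.$$
3. *For $\eta<\bar\eta$, the deterministic variant uses at most $\omega^{(d+1)\omega}\eta^{-2k/(k+2)}$ samples.*

The proof is in Appendix E. Up to factors $\eta^{-o(1)}$, the tree has $h^{-k}$ leaves, of which $h^{-k}/N$ are low on average. The cost is therefore $N+h^{-k}/N$ with $N\approx h^2/\eta^2$, and one of the depths balances the two terms.

We next bound $k$ near a strict local minimizer $x_c$. Under LICQ, let $\lambda_c$ be its multiplier, $\mathcal A$ its active set, and $\mathcal A_+=\{i:\lambda_{c,i}>0\}$. For $\mathcal I\subset\mathcal A$, put
$$T_{\mathcal I}=\{v:\nabla f_i(x_c)^\top v=0\text{ for all }i\in\mathcal I\}.$$
If the functions are $C^2$, let $H$ be the Hessian of the Lagrangian at $(x_c,\lambda_c)$. The null space of the reduced Hessian is then $\mathcal N_{\mathcal I}=\{v\in T_{\mathcal I}:Hv\perp T_{\mathcal I}\}$.

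**Proposition 3.** *Let Assumption 1 hold, and let $x_c$ be a strict local minimizer satisfying MFCQ. One choice of $\mathcal C,\beta,\sigma$ satisfies Assumption 3, (R1) and (R2) for all strictly feasible $x_0$ near $x_c$. The choice can be made so that the KKT dimension is at most*

1. *$d-|\mathcal A_+|$, if LICQ holds at $x_c$;*
2. *$\max\{\dim\mathcal N_{\mathcal I}:\mathcal A_+\subset\mathcal I\subset\mathcal A\}$, if in addition the functions are $C^2$ near $x_c$.*

The proof is in Appendix F.

**Corollary 1.** *Suppose that the hypotheses of [1, Theorem 4] hold for the infinite sequence generated by SZO-QQ with fixed parameters. Let $p$ be the number of positive multipliers at its limit. Run $\omega$ iterations of that sequence and start SZO-TS at the last iterate. Then all samples are feasible and, as $\eta\to0$, an $\eta$-KKT pair is returned after at most*
$$\eta^{-\frac{2(d-p)}{d-p+4}-o(1)}$$
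*samples in expectation.*

Indeed, by [1, Proposition 1 and Lemma 2], the iterates are strictly feasible and converge to a strict local minimizer satisfying LICQ. Since $\omega\to\infty$, Proposition 3 and Theorem 1 apply for small $\eta$. The initial iterations cost $(d+1)\omega$ samples.

Our last result, proved in Appendix G, is the matching lower bound.

**Theorem 2.** *Fix integers $6\le k\le d$. There are $L,M,\sigma,\Gamma,\zeta$ and a box $\mathcal C$, independent of $\eta$, with the following property. For each small $\eta$, some family of problems satisfies all hypotheses of Theorem 1 with these data, and every algorithm that finds an $\eta$-KKT pair of each member with probability at least $2/3$ needs at least*
$$\eta^{-2k/(k+4)}/\log^{\zeta}(1/\eta)$$
*queries in expectation on some member. This holds even if queries return gradients and may be infeasible.*

**Discussion:** The exponent in Corollary 1 is below 2 for every problem covered by [1, Theorem 4]. If $d\ge6$ and $p\ge1$, it is also below the optimal worst-case exponent for a known cube. For example, with 11 variables and nine positive multipliers, the exponents of [1], [11] and Corollary 1 are $2$, $22/15$ and $2/3$. If the functions are $C^2$ and $H$ is positive definite on $T_{\mathcal A_+}$, then $k=0$ and the cost is $\eta^{-o(1)}$.

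These rates are asymptotic. The factor $\omega^{(d+1)\omega}$ grows exponentially with $d$, so at moderate accuracy Point 1 of Theorem 1 is the relevant bound. The hard family in Theorem 2 varies with $\eta$, and we do not claim that one fixed problem attains the exponent. We also do not claim optimality for $k<6$. On a known cube of dimension at most five, smaller exponents are available [10, 11].

## 6 Conclusions

Unknown constraints and the requirement of feasible samples do not force the order $\eta^{-2}$ in fixed dimension. Safe search attains the exponent $2k/(k+4)$ without knowing the KKT dimension $k$. For integers $6\le k\le d$, neither gradients nor infeasible queries can lower it in the worst case. The best exponent for small $k$, the removal of the subpolynomial factor and the treatment of noisy samples remain open here.

# Appendix

## A Proof of Lemma 1

Suppose that a segment starting at $x$ contains a point that is not strictly feasible, and let $y$ be the first such point. Then $[x,y]\subset\Omega$ and $f_i(y)=0$ for some $i\ge1$. Hence $\|y-x\|\ge s/L>\delta$, and all of $\mathcal B_\delta(x)$ is strictly feasible.

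Each difference quotient therefore has error at most $M\nu/2$, which gives the gradient bound. Also, $q_i^x(x)\le-s+M\delta^2<0$ for $i\ge1$.

Whenever $[x,y]\subset\Omega$, we have for all $i\ge0$
$$f_i(y)\le f_i(x)+g_i^\top(y-x)+M\delta\|y-x\|+\tfrac M2\|y-x\|^2<q_i^x(y).$$
On a segment from $x$ inside $\mathcal S(x)$, a first point $y$ that is not strictly feasible would satisfy $0=f_i(y)<q_i^x(y)\le0$ for some $i\ge1$. No such point exists, and the remaining claims follow. ∎

## B Proof of Proposition 1

The bound on $\eta$ gives $M\delta\le M\eta^2\le\sigma/4$, so $\|g_i\|\le2L$. Take $v$ from (R2) at $x$, and put $\tau=\sigma/(8L+8M)$ and $u=x+\tau v$. Then $2L\tau+M\tau^2\le\sigma/4$.

A slack constraint has $q_i^x(u)\le-\sigma/2$. A decreasing constraint has
$$q_i^x(u)\le q_i^x(x)+\tau(-\sigma+M\delta+M\tau)\le-\sigma\tau/2 .$$
By (2),
$$\frac{\sigma\tau}2\|\lambda\|_1\le q_0^x(u)-q_0^x(x^+)\le\frac\sigma4+\frac{\|g_0\|^2}{4M}\le2L^2 .$$
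This proves the multiplier bound.

Let $D=q_0^x(x)-q_0^x(x^+)$. Evaluating (2) and its gradient at $u=x$ gives
$$D=M(1+\|\lambda\|_1)\|x^+-x\|^2+\sum_i\lambda_i|q_i^x(x)|,$$
$$g_0+\sum_i\lambda_ig_i=2M(1+\|\lambda\|_1)(x-x^+).\tag{5}$$
The two left sides in (4) are thus at most $2\sqrt{M\Lambda D}+M\Lambda\eta^2$ and $D+M\Lambda\eta^4$. Both are at most $\eta$ if $D\le2c\eta^2$. So if (4) fails,
$$f_0(x^+)\le f_0(x)+M\eta^4-D\le f_0(x)-c\eta^2 .$$
By (3) and (R1), the path of plain descent stays in $\mathcal P_\beta$, and hence in $\mathcal C$. The bound on the number of probes follows. ∎

## C Proof of Lemma 2

Let $z\in\mathcal C\cap\mathcal B_t(x)$, and take $v$ from (R2) at $z$. The segment $[x,z]$ may leave $\Omega$, so we use the polygon with vertices
$$x,\quad x+\rho v,\quad z+\rho v,\quad z,\qquad\text{where }\rho=2Lt/\sigma .$$
For small $t_0$ it lies in $\mathcal B_\sigma(z)$, so slack constraints hold on it. Decreasing constraints hold on its first and last edges. On the middle edge they satisfy $f_i\le f_i(z)-\sigma\rho+2Lt\le0$.

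The polygon is therefore feasible, and its length is $O(t)$. Integrating $\nabla f_i-\nabla f_i(x)$ along it gives
$$f_i(z)=f_i(x)+\nabla f_i(x)^\top(z-x)+O(t^2).$$
Since $\delta\le t$, there is a constant $C_0$ such that, for all $i\ge0$,
$$|q_i^x(z)-f_i(z)|\le C_0t^2,\qquad\|\nabla q_i^x(z)-\nabla f_i(z)\|\le C_0t.\tag{6}$$

*Point 1.* Put $\tau=2C_0t^2/\sigma$ and $y=z+\tau v$. By (6),
$$q_i^x(y)\le f_i(z)+C_0t^2+\tau\nabla f_i(z)^\top v+C_0t\tau+M\tau^2 .$$
The right side is at most $-C_0t^2+O(t^3)$ for a decreasing constraint and at most $-\sigma+O(t^2)$ for a slack one. Both are negative for small $t_0$. For $i=0$, it is at most $f_0(z)+O(t^2)$.

*Point 2.* Each difference $q_i^x-q_i^z$ is affine. By (6) and Lemma 1,
$$E(u):=\max_{i\ge0}|q_i^x(u)-q_i^z(u)|=O(t^2+t\|u-z\|).$$
Let $T=\|x^+-z^+\|$. Apply (2) at $x$ with $u=z^+$, and at $z$ with $u=x^+$. With Proposition 1, this gives
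$$q_0^x(x^+)+MT^2\le q_0^z(z^+)+\Lambda E(z^+),\qquad q_0^z(z^+)+MT^2\le q_0^x(x^+)+\Lambda E(x^+).$$
We have $\|z^+-z\|\le t$ and $\|x^+-z\|\le T+t$. Adding the two inequalities yields $T^2=O(t^2+tT)$. Hence $T=O(t)$, and $\|x^+-x\|\le T+2t=O(t)$.

*Point 3.* By (5) and Lemma 1, $\|\nabla f_0(x)+\sum_i\lambda_i\nabla f_i(x)\|\le3M\Lambda t$. If $\lambda_i>0$, then
$$0=q_i^x(x^+)\le f_i(x)+2Lt+2Mt^2 .$$
Thus $x\in\mathcal K_{At}$ for a large enough constant $A$. ∎

## D Proof of Proposition 2

All cubes have side between $\eta$ and $b^{-2}$. As $\eta\to0$, both $\omega$ and $b/\omega$ tend to infinity. Every value of $t$ below is therefore in the range of Lemma 2.

*Point 1.* Each root anchor after the first is within $3\sqrt d\,b^{-2}$ of an earlier one and has objective value at most $f_0(x_0)+3/b$. By (R1) and induction, all root anchors lie in $\mathcal C$. As $\mathcal C$ is bounded, there are $O(b^{2d})$ roots.

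Any other anchor lies in $2Q$, where $Q$ is its root. It is within $2\sqrt d\,b^{-2}$ of the anchor of $Q$, so its value is at most $f_0(x_0)+4/b\le\beta$. By (R1) it lies in $\mathcal C$.

We claim that
$$z\in\mathcal C,\quad f_0(z)\le f_0(x_0)+2/b,\quad \operatorname{dist}_\infty(z,\mathcal R)\le b^{-2}\quad\Longrightarrow\quad z\in\mathcal R.\tag{7}$$
Such a $z$ lies in a level-2 cube $Q'$ that meets a root, with anchor $a$ say. Lemma 2(1) with $t=3\sqrt d\,b^{-2}$ gives $y\in\mathcal S(a)$ with $\|y-z\|=O(b^{-4})$ and $q_0^a(y)\le f_0(z)+O(b^{-4})$. This point meets the condition for making $Q'$ a root, which proves (7).

A path as in the statement lies in $\mathcal P_\beta$, so it stays in $\mathcal C$. The set of times at which it lies in $\mathcal R$ is closed, and it is open by (7). Hence the path stays in $\mathcal R$.

Finally, the anchor $a$ of a leaf with finite score lies in $\mathcal R$ by (7). By (3), the path statement applies to $[a,a^+]$, so the witness lies in $\mathcal C\cap\mathcal R$.

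*Point 2.* Let $r$ be the side of $Q$. We first show that $Q$ has an anchor. This is clear for a root. Otherwise the parent has side $br\le b^{-2}$, and we apply Lemma 2(1) at its anchor with $t=2\sqrt d\,br$. The parent's local feasible set then contains a point within
$$4dA(br)^2\le4dAr/b\le r/2$$
of $z$. That point lies in $2Q$.

Let $a$ be the anchor of $Q$, and put $t=2\sqrt d\,r$. Then $\|a-z\|\le t$ and $f_0(a)\le f_0(z)+Lt\le f_0(x_0)+1/b$, so the score is finite. Take $y\in\mathcal S(a)$ from Lemma 2(1). By (2),
$$V(Q)\le q_0^a(y)-M\|y-a^+\|^2\le f_0(z)+4dAr^2-M\|y-a^+\|^2 .$$
If $r=h$, this proves the claim. If $r>h$, then $\|a^+-a\|>\omega r$ because $Q$ is a leaf. Since $\|y-a\|\le2t$, we get $\|y-a^+\|\ge(\omega-4\sqrt d)r$. For large $\omega$ it follows that $V(Q)\le f_0(z)$.

*Point 3.* Let the leaf have side $r$ and anchor $a$. Suppose that it meets a smaller inner cube, with anchor $z$. Then $r>h$, so $\|a^+-a\|>\omega r$. On the other hand,
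$$\|z-a\|\le3\sqrt d\,r,\qquad\|z^+-z\|\le\omega r/b\le r .$$
Lemma 2(2) gives $\|a^+-a\|\le3\sqrt d\,Ar$, a contradiction for large $\omega$. So every inner cube meeting the leaf has side at least $r$. There are at most $3^d$ such cubes at each level.

*Point 4.* Let $r$ be the side of the children. By Lemma 2(3), the anchors of inner children lie in $\mathcal K_{A\omega r}$. They also lie in a ball of radius $\sqrt d\,br\ge A\omega r$. Definition 2 covers them by at most $\Gamma(\sqrt d\,b)^k$ balls of radius $A\omega r$. Each ball meets $2Q'$ for $O(\omega^d)$ children $Q'$. ∎

## E Proof of Theorem 1

Every point that is probed, or to which $x$ moves, is either $x_0$ or a member of $\mathcal S(a)$ for a previously probed point $a$. Safety follows from Lemma 1 by induction. Correctness follows from (4), and Point 1 follows from Proposition 1.

For Point 2, fix an admissible depth and consider Search$(n)$ run alone. By (3) and Propositions 1 and 2(1), the values $f_0(x)$ never increase. All points $x$ and all descent segments lie in $\mathcal C\cap\mathcal R$.

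**The number of low leaves.** By Points 1 and 4 of Proposition 2, a draw ends at any given leaf with probability at least $\pi$, where
$$\frac1\pi=A_1b^{2d}\cdot(2A_1\omega^db^k)^n\cdot2b^d\le2A_1b^{3d}(2A_1\omega^d)^\omega h^{-k}.\tag{8}$$
Order all leaves by increasing score, breaking ties by a fixed rule. Let $W$ be the number of low leaves. If $W\ge j$, none of the first $j$ leaves was drawn, so $\Pr(W\ge j)\le e^{-j\pi N}$. Summing over $j\ge1$ gives
$$\mathbb E W\le\frac1{\pi N}.\tag{9}$$

**Lines 1–3.** These use $O(b^{2d}+nb^dN)$ probes. Suppose that no pair has been returned. Line 3 lowers $f_0(x)$ by at least $cbN\eta^2\ge cbh^2$. For small $\eta$ we have $cb>M+A_1$, so from then on
$$f_0(x)+M\eta^4+A_1h^2<\theta.\tag{10}$$

**Line 4.** Each move goes to the witness of a low leaf $Q$. Afterwards $f_0(x)\le V(Q)$, so that leaf is not used again. There are thus at most $W$ moves. Each position of $x$ costs one sample and lies in at most $2^dn$ inner cubes. By Proposition 2(3), at most $3^dnW$ inner cubes meet a low leaf. Line 4 therefore uses $O(nb^d(W+1))$ probes.

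**Line 5.** Let $\hat x$ be the point at the end of Line 4, and let $\gamma$ be the polygon traced by Line 5. On $\gamma$ we have $f_0\le f_0(\hat x)+M\eta^4$. By Proposition 2(2) and (10), every leaf meeting $\gamma$ is low.

All these leaves are known at the end of Line 4. A leaf containing $\hat x$ is known, because its ancestors contain $\hat x$ and have been opened in turn. For the same reason, any leaf that meets a known low leaf is known. Thus the known and the unknown leaves cut $\gamma$ into two disjoint closed sets. The first is nonempty and $\gamma$ is connected, so the second is empty.

Now let $z\in\gamma$, and let $Q$ be a leaf containing it. Since the first rule of Line 4 no longer applies,
$$f_0(\hat x)\le V(Q)\le f_0(z)+A_1h^2 .$$
By Proposition 1, Line 5 uses at most $1+A_1h^2/(c\eta^2)=O(N)$ probes.

**The total.** A probe takes $d+1$ samples, and sharing samples among the concurrent runs multiplies the cost by at most $2\omega$. We combine the counts above with (8), (9), $n\le\omega$ and $b=2^\omega$. For some constant $C$, the expected number of samples of SZO-TS is at most
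$$C^\omega\omega^{d\omega}\big(N+h^{-k}/N\big).$$
Let $h_*=\eta^{4/(k+4)}\ge\eta$, and choose $n$ with $h_*\le h<bh_*$. This depth is admissible for small $\eta$, because $b=\eta^{-o(1)}$. Then
$$N\le2b^2\eta^{-2k/(k+4)},\qquad h^{-k}/N\le\eta^2h_*^{-k-2}=\eta^{-2k/(k+4)} .$$
Since $3b^2C^\omega\le\omega^\omega$ for large $\omega$, Point 2 follows.

In the deterministic variant, (10) holds trivially. The number $W$ is at most the total number of leaves, which is at most $1/\pi$. The cost is therefore at most $C^\omega\omega^{d\omega}(N+h^{-k})$. Taking $h_*=\eta^{2/(k+2)}$ proves Point 3. ∎

## F Proof of Proposition 3

Choose $\epsilon>0$ so that MFCQ holds on $\Omega\cap\mathcal B_\epsilon(x_c)$ and $x_c$ is the unique minimizer on that set. Choose $\beta>f_0(x_c)$ below all values of $f_0$ on the feasible part of the boundary sphere. Then $\mathcal C=\mathcal P_\beta\cap\mathcal B_\epsilon(x_c)$ is compact and relatively open in $\mathcal P_\beta$. A sufficiently small $\sigma<\beta-f_0(x_c)$ serves for all $x_0$ near $x_c$.

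Assume LICQ, and take $\epsilon$ and $r_1>0$ small. Let $z\in\mathcal K_r$ with $r\le r_1$, and let $\lambda$ be as in Definition 2. Then $\lambda$ is supported on $\mathcal A$, and LICQ gives
$$\|\lambda-\lambda_c\|=O(r+\|z-x_c\|).$$
Its support $\mathcal I$ therefore satisfies $\mathcal A_+\subset\mathcal I\subset\mathcal A$, and $|f_i(z)|\le r$ for $i\in\mathcal I$.

We use the fact that a $C^1$ map $\Phi$ with injective derivative at a point satisfies $\|w-w'\|\le C\|\Phi(w)-\Phi(w')\|$ near that point.

*Point 1.* Let $P$ be the orthogonal projection onto $T_{\mathcal A_+}$, which has dimension $d-|\mathcal A_+|$. The map $z\mapsto((f_i(z))_{i\in\mathcal A_+},Pz)$ has injective derivative at $x_c$. Hence, for $z,z'\in\mathcal K_r$,
$$\|z-z'\|\le C\big(r+\|P(z-z')\|\big).\tag{11}$$
Split $P\mathcal B_R(x)$ into $O((R/r)^{\operatorname{rank}P})$ sets of diameter at most $r$. By (11), the points of $\mathcal K_r$ that project into one of them form a set of diameter $O(r)$. Such a set is covered by $O(1)$ balls of radius $r$. For $r>r_1$, all of $\mathcal C$ is covered by $O(1)$ such balls.

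*Point 2.* Fix $\mathcal I$, let $P$ project onto $\mathcal N_{\mathcal I}$, and consider
$$\Phi(z,\lambda_{\mathcal I})=\Big(\nabla f_0(z)+\sum_{j\in\mathcal I}\lambda_j\nabla f_j(z),\ (f_j(z))_{j\in\mathcal I},\ Pz\Big).$$
A vector $(v,\mu)$ in the kernel of its derivative at $(x_c,\lambda_{c,\mathcal I})$ satisfies
$$Hv+\sum_{j\in\mathcal I}\mu_j\nabla f_j(x_c)=0,\qquad v\in T_{\mathcal I},\qquad Pv=0 .$$
The first two conditions give $v\in\mathcal N_{\mathcal I}$. Hence $v=0$, and then $\mu=0$ by LICQ.

So (11) holds for the points of $\mathcal K_r$ that have a multiplier with support $\mathcal I$. The covering argument above, applied to each of the finitely many sets $\mathcal I$, completes the proof. ∎

## G Proof of Theorem 2

Let $U=[0,1]^k$, and let $N_U(u)$ be its normal cone at $u$. We use the following lower bound.

**Theorem** ([11, Theorem 1]). *For fixed $k\ge6$ there are $c_k,\zeta_k>0$ with the following property for all small $\varepsilon$. Suppose that a randomized algorithm queries values and gradients on $U$ and, for every $g$ with 1-Lipschitz gradient, returns with probability at least $2/3$ a point $u$ with $\operatorname{dist}(-\nabla g(u),N_U(u))\le\varepsilon$. Then its worst-case expected number of queries is at least $c_k\varepsilon^{-2k/(k+4)}/\log^{\zeta_k}(e/\varepsilon)$.*

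Definition 1 is weaker than this criterion near the boundary, so we first remove the boundary by passing to a Moreau envelope. All implied constants below depend only on $d$.

**The envelope.** Given $g$ and $y\in\mathbb R^k$, put
$$\varphi_y(u)=g(u)+\|u-y\|^2,\qquad G(y)=\min_{u\in U}\varphi_y(u).$$
The function $\varphi_y$ is 1-strongly convex and has a 3-Lipschitz gradient. Its minimizer $u(y)$ is 2-Lipschitz in $y$, so $\nabla G(y)=2(y-u(y))$ is 6-Lipschitz.

Projected gradient descent on $\varphi_y$ converges linearly. From a fixed starting point, $O(\log(1/\eta))$ queries to $g$ give a point $\hat u=\hat u(y)$ with
$$\|\hat u-u(y)\|\le\eta,\qquad\varphi_y(\hat u)-G(y)\le\eta^2,\qquad\operatorname{dist}(-\nabla\varphi_y(\hat u),N_U(\hat u))\le\eta .$$
In particular,
$$\operatorname{dist}(-\nabla g(\hat u),N_U(\hat u))\le\|\nabla G(y)\|+3\eta.\tag{12}$$

**An exactly computable approximation.** For $z\in\eta\mathbb Z^k$, define the affine function
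$$l_z(y)=\varphi_z(\hat u(z))+2(z-\hat u(z))^\top(y-z).$$
Let $\psi$ be smooth and compactly supported, with integer translates that sum to one. Put
$$\widetilde G(y)=\sum_z\psi\big((y-z)/\eta\big)\,l_z(y).$$
On the support of the $z$-th weight, $|l_z-G|=O(\eta^2)$ and $\|\nabla l_z-\nabla G\|=O(\eta)$. The $j$-th derivatives of the weights are $O(\eta^{-j})$ and sum to zero for $j=1,2$. Therefore
$$\|\nabla\widetilde G-\nabla G\|=O(\eta),\qquad\|\nabla^2\widetilde G\|=O(1).$$
Only $O(1)$ terms contribute at any point. The value and gradient of $\widetilde G$ can thus be computed exactly from $O(\log(1/\eta))$ queries to $g$.

**The family.** Consider
$$f_0(y,w)=\widetilde G(y)+\sum_{j=1}^{d-k}w_j\qquad\text{on}\qquad\Omega=[-2,3]^k\times[0,1]^{d-k},$$
where $\Omega$ is described by its $2d$ affine constraints with unit normals. Let $x_0$ be the center of the box, $\mathcal C=\Omega$ and $\beta=\max_\Omega f_0+1$. Assumptions 1–3, (R1) and (R2) hold with $L,M,\sigma$ depending only on $d$.

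At a point of $\mathcal K_r$ with $r<1$, each constraint $-w_j\le0$ must have a positive multiplier, so $w_j\le r$. Hence the KKT dimension is at most $k$, with $\Gamma$ depending only on $d$.

**The reduction.** Let $((y,w),\lambda)$ be an $\eta$-KKT pair. Suppose that $y_j\ge2$. Then $\partial_j\widetilde G(y)\ge2-O(\eta)$, while the multiplier of the lower bound on $y_j$ is at most $\eta/4$. This contradicts approximate stationarity for small $\eta$. The case $y_j\le-1$ is excluded in the same way.

All constraints on $y$ therefore have slack at least one and multipliers at most $\eta$. It follows that $\|\nabla G(y)\|=O(\eta)$. By (12), the point $\hat u(y)$ solves the problem on $U$ with $\varepsilon=O(\eta)$.

An algorithm for this family with worst-case expected cost $T$ thus gives an algorithm on $U$ with expected cost $O((T+1)\log(1/\eta))$ and at least the same success probability. The quoted theorem proves the claim with $\zeta=\zeta_k+2$. ∎
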